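# Ceiling Points and the Number of Extreme Solutions in Integer Programs with Large Ranges

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an integer linear program with $n$ variables, $m$ inequalities with arbitrary real coefficients, and at most $k^n$ feasible solutions. Suppose that $k\ge n^{1+\gamma}$ for a fixed $\gamma>0$, and that $k$ is sufficiently large. It is shown that the convex hull of the feasible solutions has at most
$$k^{\,n\left(1-\frac{\delta}{1+\log_k m}\right)}$$
extreme points, where $\delta>0$ depends only on $\gamma$. For integer $k$ and $2n\le m\le k^n$, this is best possible apart from the value of $\delta$. In particular, when $m$ is polynomial in $k$, the bound is a fixed power, less than one, of $k^n$. The proof applies the ceiling point reduction of Saltzman and Hillier repeatedly, in lattice directions chosen by the geometry of numbers. It also yields lower bounds on the size of formulations and, for integer data with bounded variables, an algorithm that lists a set containing every extreme point.

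## 1. Introduction and Overview

This paper asks how many of the feasible solutions can be extreme in the pure, general integer linear programming problem

$$\begin{aligned}\text{maximize }\ & c^Tx\\ \text{subject to }\ & Ax\le b,\quad x\in\mathbb Z^n,\end{aligned}\qquad (ILP)$$

where $A\in\mathbb R^{m\times n}$ has rows $a_i^T$ and $b\in\mathbb R^m$. The number $m$ counts all inequalities, including bounds on the variables. We assume that the set $F$ of feasible integer solutions is finite and non-empty, so $m\ge2$. An *extreme solution* is an extreme point of $\operatorname{conv}F$. These are the solutions that are uniquely optimal for some $c$, so any candidate list that serves all objectives must contain them. We denote their number by $V$.

We measure the size of the problem by a number $k>1$ with $|F|\le k^n$. For example, each variable may range over $\{0,\dots,k-1\}$. Throughout,
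$$\mu=\frac{\ln m}{\ln k}.$$

Saltzman and Hillier [SH] proposed solving $(ILP)$ by discarding interior solutions and searching the remaining *ceiling points* one constraint at a time. We want to know how much of $F$ a reduction of this kind can be guaranteed to discard.

Two classical results bear on this question. Andrews [An] proved that a full-dimensional lattice polytope of volume $v$ has $O_n(v^{(n-1)/(n+1)})$ vertices; see [Di] for a recent proof. In a box of side $k$ this saves a factor of about $k^2$ out of $k^n$, whatever the value of $m$. Following Hayes and Larman [HL], Cook, Hartmann, Kannan and McDiarmid [CH] proved $V\le 2m^n(6n^2\varphi)^{n-1}$ when each inequality has encoding length at most $\varphi$. The exponent of $m$ was later lowered to $\lfloor n/2\rfloor$; see [Zo]. Bounds of this second kind exceed $k^n$ once $m$ passes a small fixed power of $k$.

Our main result covers the range between these two. If $k\ge n^{1+\gamma}$, the integer $k$ is sufficiently large, and $2n\le m\le k^n$, then the largest possible value of $V$ is
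$$k^{\,n-\Theta_\gamma\left(n/(1+\mu)\right)}.$$
Andrews' theorem removes a fraction of order $1/n$ from the exponent. Here the fraction has order $1/(1+\mu)$, so the logarithm of the number of constraints takes the place of the dimension. The form of this saving resembles the bounds of Paturi, Pudlák and Zane [PP] and of Schuler [Sc] for satisfiability.

Section 2 extends ceiling points to arbitrary lattice directions. Section 3 shows that a convex set of lattice points either has a direction with few ceiling points or can be cut into few slices. Section 4 proves the upper and lower bounds, and Section 5 gives the algorithm. Section 6 discusses the hypotheses, and Section 7 works through an example.

## 2. Characterizing Total Ceiling Points

The ceiling point condition of [SH] tests a unit step along a coordinate axis. We allow any integer step.

**Definition 1** Let $z\in\mathbb Z^n$ be non-zero. A solution $x\in F$ is a *$z$-ceiling point with respect to constraint $(i)$* if $a_i^Tx+|a_i^Tz|>b_i$.

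Thus one of $x+z$ and $x-z$ violates constraint $(i)$.

**Definition 2** A solution $x\in F$ is a *total ceiling point* if, for every non-zero $z\in\mathbb Z^n$, it is a $z$-ceiling point with respect to some constraint.

Restricting $z$ to the unit vectors gives the feasible ceiling points of [SH]. The following midpoint argument is standard and is used in both [HL] and [SH].

**Lemma 1a** Every extreme solution is a total ceiling point.

Proof: If $x$ is not a total ceiling point, then $x+z$ and $x-z$ both lie in $F$ for some $z\ne0$, and $x$ is their midpoint. ∎

The unit vectors would not suffice for our purpose. Add one constraint $\sum_jx_j\le t$ to the box $\{0,\dots,k-1\}^n$. For a suitable integer $t$, at least $k^{n-1}/n$ solutions satisfy it with equality, and all of them are ceiling points in every coordinate direction.

To apply the reduction repeatedly, we need a class of sets that it preserves.

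**Definition 3** A *cell* is a finite, non-empty set $X\subset\mathbb Z^n$ with $X=\mathbb Z^n\cap\operatorname{conv}X$. Its *dimension* is that of its affine hull. A point $x\in X$ is a *$z$-end* of $X$ if $x+z\notin X$ or $x-z\notin X$.

The set $F$ is a cell. The intersection of a cell with any convex set is a cell or is empty.

**Theorem 1** Let $X\subseteq F$ be a cell and let $z\in\mathbb Z^n$ be non-zero. For $i=1,\dots,m$, put
$$X_i=\{x\in X:\ a_i^Tx+|a_i^Tz|>b_i,\ \text{ and }\ a_j^Tx+|a_j^Tz|\le b_j\text{ for all }j<i\}.$$
The non-empty sets $X_i$ are disjoint cells. Their union contains every total ceiling point in $X$ and consists of $z$-ends of $X$.

Proof: For fixed $z$, the conditions defining $X_i$ are linear inequalities in $x$, so $X_i$ is a cell or is empty. A point of $X$ lies in $X_i$ exactly when $(i)$ is the first constraint for which it is a $z$-ceiling point. Hence the sets are disjoint and cover the total ceiling points in $X$. If $x\in X_i$, then one of $x\pm z$ is outside $F$, and therefore outside $X$. ∎

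We call this operation a *ceiling split*. It produces at most $m$ cells, however many inequalities are needed to describe $X$ itself.

## 3. Cells and Their Properties

A ceiling split is effective when $X$ has few $z$-ends. A large cell need not have such a direction. For example, the points $(j,0,0)$ and $(0,j,1)$ with $0\le j\le s$ form a cell, and for every non-zero $z$ at least half of them are $z$-ends. This cell does, however, lie in two parallel planes. We show that one of these two possibilities always occurs. The alternative is in the spirit of Lenstra's algorithm [Le].

If a cell has dimension $d$, we identify the integer points of its affine hull with $\mathbb Z^d$. A *convex body* is a compact convex set with non-empty interior.

**Definition 4** The *covering radius* $\rho(K)$ of a convex body $K\subset\mathbb R^d$ is the least $r>0$ such that $\mathbb Z^d+rK=\mathbb R^d$. A *lattice projection* is a linear map $\pi:\mathbb R^d\to\mathbb R^e$ with $\pi(\mathbb Z^d)=\mathbb Z^e$.

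Projecting a covering shows that $\rho(\pi K)\le\rho(K)$. We use the following result from [RR].

**Theorem (Reis and Rothvoss)** There is an absolute constant $C_0$ with the following property. For every convex body $K\subset\mathbb R^d$, there are an integer $1\le e\le d$ and a lattice projection $\pi:\mathbb R^d\to\mathbb R^e$ such that
$$\rho(K)\,\operatorname{vol}(\pi K)^{1/e}\le C_0\ln^3(2d).$$

We take $C_0\ge4$ and set
$$\lambda=C_0\ln^3(2n)\ge1,\qquad w=16n\lambda .$$

The next estimate is known (see [FL]), and we include its short proof.

**Lemma 2a** Let $K\subset\mathbb R^d$ be a convex body with $\rho(K)\le r$. Then $|K\cap\mathbb Z^d|\le(1+r)^d\operatorname{vol}K$. If $r<1$, then also $|K\cap\mathbb Z^d|\ge(1-r)^d\operatorname{vol}K$.

Proof: The body $rK$ contains a measurable set $D$ with exactly one point from each coset of $\mathbb Z^d$, and $\operatorname{vol}D=1$. The sets $x+D$ with $x\in K\cap\mathbb Z^d$ are disjoint and lie in $(1+r)K$. This gives the upper bound.

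If $y\in(1-r)K$, then $y+D\subseteq K$ contains an integer point $x$. Thus the sets $x-D$ with $x\in K\cap\mathbb Z^d$ cover $(1-r)K$. This gives the lower bound. ∎

An integer vector is *primitive* if its entries have greatest common divisor one.

**Lemma 2b** Let $K\subset\mathbb R^d$ be a convex body with $\rho(K)\le1/(2d)$, and let $X=K\cap\mathbb Z^d$. For primitive $z$, let $\ell(z)$ be the largest $\ell$ such that $\ell z\in K-K$. Then:†

(a) $X$ has at most $8d|X|/\ell(z)$ $z$-ends;

(b) some primitive $z$ satisfies $\ell(z)\ge(\operatorname{vol}K)^{1/d}\ge\frac12|X|^{1/d}$.

Proof: By Lemma 2a,
$$\tfrac12\operatorname{vol}K\le|X|\le2\operatorname{vol}K. \tag{1}$$

(a) After a unimodular change of coordinates, $z$ is the last unit vector. Let $\pi$ delete the last coordinate. The length of the chord of $K$ above a point of $\pi K$ is a non-negative concave function with maximum $\ell(z)$. The region under its graph contains a cone with base $\pi K$ and height $\ell(z)$. Therefore
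$$\operatorname{vol}K\ge \frac{\ell(z)}{d}\operatorname{vol}(\pi K).$$
When $d=1$, we give the point $\pi K$ volume one.

Since $\rho(\pi K)\le1/(2d)$, Lemma 2a and (1) show that the number of lines in direction $z$ that meet $X$ is at most
$$2\operatorname{vol}(\pi K)\le \frac{4d|X|}{\ell(z)}.$$
On each line the points of $X$ are consecutive, so at most two of them are $z$-ends.

(b) The Brunn–Minkowski inequality gives $\operatorname{vol}(K-K)\ge2^d\operatorname{vol}K$. By Minkowski's theorem, the symmetric body $(\operatorname{vol}K)^{-1/d}(K-K)$ contains a non-zero integer vector, and hence a primitive one. The last inequality follows from (1). ∎

† Lemma 2b finds a small projection of a convex set of lattice points. Freyer and Henk [FH] study such discrete reverse Loomis–Whitney inequalities. The hypothesis on the covering radius is what keeps our constant linear in $d$.

**Theorem 2** Every cell $X\subset\mathbb Z^n$ of dimension $d\ge1$ has at least one of the following properties:

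(a) for some non-zero integer vector $z$, it has at most $w|X|^{1-1/d}$ $z$-ends;

(b) for some $1\le e\le d$, it can be partitioned into at most $w^e$ cells of dimension at most $d-e$.

Proof: Let $K=\operatorname{conv}X$ and $\rho=\rho(K)$.

Case I. $\rho\le1/(2d)$: Lemma 2b gives a direction with at most $16d|X|^{1-1/d}$ ends, so (a) holds.

Case II. $\rho>1/(2d)$: Take the projection $\pi$ supplied by the theorem of Reis and Rothvoss. By Lemma 2a,
$$|\pi K\cap\mathbb Z^e|\le(1+\rho)^e\left(\frac{\lambda}{\rho}\right)^e\le\big((2d+1)\lambda\big)^e\le w^e.$$
Partitioning $X$ by the value of $\pi$ gives (b). ∎

## 4. Counting Extreme Solutions

A ceiling split discards points but creates up to $m$ cells. Slicing discards nothing but lowers the dimension. We now define a weight on cells whose total increases under neither operation.

Put $M=\ln m$ and
$$g(u)=\begin{cases}u,&u\le0,\\[2pt] nM\ln\!\left(1+\dfrac{u}{nM}\right),&u\ge0.\end{cases}$$
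Let $G(y)=\exp(g(\ln y))$ for $y>0$, and let $G(0)=0$.

**Definition 5** For a parameter $\omega\ge1$, the *weight* of a cell $X\subset\mathbb Z^n$ of dimension $d$ is
$$\Phi(X)=\omega^d\,G\!\left(|X|/\omega^d\right).$$
The cell is *small* if $|X|\le\omega^d$.

We shall take $\omega=w$ for the counting theorem and a larger value for the algorithm.

**Lemma 3a** Let $X$ be a cell of dimension $d$.

(a) We have $1\le\Phi(X)\le|X|$, and $\Phi(X)=|X|$ if $X$ is small.

(b) If $|X|\le k^n$, then $\Phi(X)\le\omega^nG(k^n/\omega^n)$.

(c) Let $d\ge1$ and let $X_1,\dots,X_r$ be disjoint cells contained in $X$. Then $\sum_i\Phi(X_i)\le\Phi(X)$ under either of the following conditions:

- (I) $r\le m$ and $\sum_i|X_i|\le\omega|X|^{1-1/d}$;
- (II) for some $1\le e\le d$, we have $r\le\omega^e$ and each $X_i$ has dimension at most $d-e$.

Proof: The function $g$ is continuously differentiable and concave, with $0<g'\le1$. With $u=\ln y$,
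$$G'(y)=\exp\big(g(u)-u\big)\,g'(u).$$
Both factors are positive and non-increasing, so $G$ is increasing and concave. Also $G(y)\le y$, with equality for $y\le1$. This proves (a).

Concavity and $G(0)=0$ imply that, for each fixed $N\ge0$,
$$s\,G(N/s)\ \text{ is non-decreasing in } s>0. \tag{2}$$
This proves (b).

For (c), we may assume $r\ge1$. If $X$ is small, the assertion follows from (a). Suppose therefore that $y=|X|/\omega^d>1$.

Case I. Put $u=\ln y$ and $h=M+u/n$. Since $g'(u)=nM/(nM+u)$, we have $h\,g'(u)=M$. Concavity gives $g(u-h)\le g(u)-M$, that is,
$$m\,G\!\left(y^{1-1/n}/m\right)\le G(y). \tag{3}$$
Put $y_i=|X_i|/\omega^d$, and put $y_i=0$ for $r<i\le m$. By hypothesis, $\sum_iy_i\le y^{1-1/d}\le y^{1-1/n}$. Applying (2), Jensen's inequality and (3) in turn,
$$\sum_i\Phi(X_i)\le\omega^d\sum_{i=1}^mG(y_i)\le\omega^d\,m\,G\!\left(y^{1-1/n}/m\right)\le\Phi(X).$$

Case II. Applying (2), Jensen's inequality and (2) again,
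$$\sum_i\Phi(X_i)\le r\,\omega^{d-e}\,G\!\left(\frac{|X|}{r\,\omega^{d-e}}\right)\le\omega^d\,G\!\left(\frac{|X|}{\omega^d}\right)=\Phi(X).\qquad ∎$$

We can now prove the main theorem. Recall that $w=O(n\log^3(2n))$.

**Theorem 3** Suppose $(ILP)$ has at most $k^n$ feasible solutions, where $k\ge w$. Then the number of total ceiling points, and hence $V$, is at most
$$w^n\left(1+\frac{\ln(k/w)}{\ln m}\right)^{n\ln m}\ \le\ k^n\exp\!\left(-\frac{n\,\ln^2(k/w)}{2\ln(mk/w)}\right).$$

Proof: Take $\omega=w$ and begin with the single cell $F$. As long as some cell $X$ is not small, apply Theorem 2 to it. In case (a), replace $X$ by the cells of the corresponding ceiling split. In case (b), replace it by its slices.

Every new cell has fewer points than $X$. In case (a), this is because $|X|>w^d$ implies $w|X|^{1-1/d}<|X|$. In case (b), it is because the dimension drops. The process therefore terminates.

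By Theorem 1, no total ceiling point is lost. By Lemma 3a(c), the total weight never increases. All the final cells are small, so the number of points in them equals their total weight. By Lemma 3a(b), this is at most $w^nG(k^n/w^n)$, which is the first expression in the theorem.

With $\tau=\ln(k/w)/\ln m$, that expression equals $k^n\exp\big(-nM(\tau-\ln(1+\tau))\big)$. The second bound follows from
$$\tau-\ln(1+\tau)=\int_0^\tau\frac{s}{1+s}\,ds\ \ge\ \frac{\tau^2}{2(1+\tau)}.\qquad ∎$$

**Corollary 3b** For each $\gamma>0$ there are $\delta>0$ and $k_0$ with the following property. If $|F|\le k^n$ and $k\ge\max\{k_0,n^{1+\gamma}\}$, then
$$V\le k^{\,n-\delta n/(1+\mu)}.$$

Proof: Let $\beta=\gamma/(2+2\gamma)$. Since $n\le k^{1-2\beta}$, we have $w\le k^{1-\beta}$ once $k_0$ is large enough. Then $\ln(k/w)\ge\beta\ln k$ and $\ln(mk/w)\le(1+\mu)\ln k$. Theorem 3 gives the result with $\delta=\beta^2/2$. ∎

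One may take $k=|F|^{1/n}$ whenever this number meets the hypothesis. The conclusion is then $V\le|F|^{1-\delta/(1+\mu)}$, with no reference to bounds on the variables.

The next theorem shows that the order of the saving cannot be improved. It uses products of Behrend's spheres [Be].

**Theorem 4** Let $k\ge\max\{3,n\}$ be an integer and let $2n\le m\le k^n$. There is an $(ILP)$ with at most $m$ constraints and $F\subseteq\{0,\dots,k-1\}^n$ for which
$$V\ge k^{\,n-9n/(1+\mu)}.$$

Proof: If $\mu\le8$, the box itself suffices. Otherwise put $B=\lfloor\mu\rfloor-1$, so that $7\le B\le n$. Divide the variables into $\lceil n/B\rceil$ blocks of size at most $B$.

Consider a block of size $B'$. On its box, $\|x\|^2$ takes at most $B'k^2$ values, so some value $t$ is taken at least $k^{B'-2}/B'$ times. For every integer point $y$ of this box with $\|y\|^2>t$, impose
$$y^Tx\le\|y\|^2-1.$$
This inequality excludes $y$. By the Cauchy–Schwarz inequality and integrality, it holds for every integer $x$ with $\|x\|^2\le t$. The feasible solutions for the block are thus the integer points of its box with $\|x\|^2\le t$, and those with equality are extreme.

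Including the bounds on the variables, the number of constraints is at most
$$\lceil n/B\rceil k^B+2n\le(k-1)k^B+k^B\le m.$$
A product of extreme points is extreme, so
$$V\ge k^n\,(Bk^2)^{-\lceil n/B\rceil}. \tag{4}$$
Finally, $B\le k$, $\lceil n/B\rceil\le2n/B$ and $1+\mu<B+3\le10B/7$. The right side of (4) is therefore at least $k^{n-6n/B}\ge k^{n-9n/(1+\mu)}$. ∎

The constants are closer than these simplified statements suggest. Suppose that $\ln n=o(\ln k)$, $\mu\to\infty$ and $\mu=o(n)$, and write the largest possible $V$ as $k^{n-\kappa n/\mu}$. Theorem 3 and (4) then give
$$\tfrac12-o(1)\le\kappa\le2+o(1).$$

Theorem 3 can also be read as a lower bound on $m$. Kaibel and Weltge [KW] call the least number of inequalities whose integer solutions form a given set its *relaxation complexity*. A large number of extreme solutions forces this number to be large, even if some continuous variables are added.

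**Corollary 4a** Let $\gamma,\delta,k_0$ be as in Corollary 3b, and let $k\ge\max\{k_0,n^{1+\gamma}\}$. Suppose $F\subset\mathbb Z^n$ has at most $k^n$ points and $\operatorname{conv}F$ has at least $k^{n-s}$ extreme points, where $s>0$. If
$$F=\{x\in\mathbb Z^n:\ Ax+A'y\le b\ \text{ for some }y\in\mathbb R^q\}$$
for a system of $m$ inequalities, then $m^{q+1}\ge k^{\delta n/s-1}$.

Proof: By Farkas' lemma, $y$ can be eliminated using one inequality for each extreme ray of $\{u\ge0:u^TA'=0\}$. Such a ray is determined by its support, which has at most $q+1$ elements. Hence $m^{q+1}$ inequalities in $x$ describe $F$. Corollary 3b gives $s\ge\delta n/(1+\log_k m^{q+1})$, which is the assertion. ∎

For instance, take the set in the proof of Theorem 4 with one block of size $n$. It has $s\le3$. For large $n$, it therefore needs $k^{\Omega_\gamma(n/(q+1))}$ inequalities.

## 5. Searching for the Extreme Solutions

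The subdivision in Theorem 3 can be computed if $w$ is replaced by a larger polynomial in $n$. We use three classical tools.

1. Integer programs and shortest lattice vector problems in dimension at most $n$ can be solved deterministically in time $(2n)^{O(n)}$ times a polynomial in the input length [Ka].
2. Given a full-dimensional rational polytope in $\mathbb R^d$, one can find in polynomial time concentric inscribed and circumscribed ellipsoids that differ by a dilation factor $O(d^{3/2})$ [GL].
3. Every convex body $K\subset\mathbb R^d$ has a non-zero integer linear functional whose width on $K$ is $O(d^2)/\rho(K)$ [KL].

**Theorem 5** Suppose $A$ and $b$ are integer and the constraints include $0\le x_j\le k-1$ for every $j$, where $k\ge2$. Put
$$\theta=\mu\ln(1+1/\mu)\ \le\ 1-\frac1{2(1+\mu)}.$$
A subset of $F$ containing every extreme solution can be listed deterministically in time $(2n)^{O(n)}k^{\theta n}$ times a polynomial in the input length.

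Proof: We store a cell $X$ as the set of integer points of
$$K=\{x\in\operatorname{aff}X:\ b'\le Ax\le b''\},$$
with integer vectors $b'$ and $b''\le b$. Polynomially many integer programs suffice to test whether a new set is empty and to find its affine hull. That hull is spanned by integer points of the box, and $b',b''$ can be kept within the range of $Ax$ on the box. Thus all stored cells have polynomial encoding length.

Begin with $F$, and output every cell of dimension zero. For a cell of dimension $d\ge1$, pass to lattice coordinates and round $K$ by ellipsoids. Two shortest vector computations give a non-zero integer functional of nearly minimum width on $K$, and a primitive $z$ with nearly maximum $\ell(z)$. Each is within a factor $\alpha=(2n)^{O(1)}$ of the optimum. Let $W=(2n)^C$ for a sufficiently large absolute constant $C$.

Case I. The width found is at most $W$: Partition $X$ by the values of the functional. This gives at most $W+1$ cells of smaller dimension.

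Case II. The width found exceeds $W$: Every non-zero integer functional has width greater than $W/\alpha$. By the third tool and the choice of $C$, we have $\rho(K)\le1/(16n\alpha)$. Since $\operatorname{vol}(\rho(K)K)\ge1$, Lemma 2b(b) gives
$$\ell(z)\ge\frac{(\operatorname{vol}K)^{1/d}}{\alpha}\ge\max\left\{16n,\ \frac{|X|^{1/d}}{2\alpha}\right\}.$$
Perform the ceiling split in direction $z$. Because the data are integer, its cells are obtained by changing $b'$ and $b''$. By Lemma 2b(a), together they contain at most
$$\min\{|X|/2,\ 16n\alpha|X|^{1-1/d}\}$$
points.

No extreme solution is lost. Each step lowers the dimension or halves the number of points, so the search tree has depth at most $n+n\log_2k$.

Both cases satisfy Lemma 3a(c) with $\omega=\max\{W+1,16n\alpha\}$. Every cell has weight at least one, so the number of leaves is at most
$$\Phi(F)\le\omega^nG(k^n)=\omega^nk^{\theta n}.$$
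The work at each node is $(2n)^{O(n)}$ times a polynomial, which gives the running time. The stated bound on $\theta$ is the last inequality in the proof of Theorem 3, with $\tau=1/\mu$. ∎

A convex function attains its maximum over $F$ at an extreme solution. The list therefore solves every convex maximization problem over $F$, with one evaluation per listed point. When $\mu$ is bounded and $k$ is at least a sufficiently large power of $n$, the running time is $k^{(1-\Omega(1))n}$ times a polynomial. For a single linear objective, the algorithms of [Ka] and [RR] are much faster.

## 6. Underlying Assumptions

Theorem 3 places no condition on the signs, sizes or rationality of the data. The feasible region need not have full dimension, and an equation counts as two inequalities. Linearity is essential, however. As the proof of Theorem 4 shows, one convex quadratic constraint added to a box can produce $k^{n-2}/n$ extreme solutions.

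Some lower bound on $k$ is also necessary, since every feasible solution of a binary program is extreme. Our threshold $w$ comes from comparing the number of points in a cell with its volume. For smaller ranges a weaker estimate remains.

**Corollary 3c** Let $\gamma,\delta,k_0$ be as in Corollary 3b. Suppose $F\subseteq\{0,\dots,k-1\}^n$ with $k\ge k_0$, and put $n'=\min\{n,\lfloor k^{1/(1+\gamma)}\rfloor\}$. Then $V\le k^{\,n-\delta n'/(1+\mu)}$.

Proof: Fix $n-n'$ of the variables in all $k^{n-n'}$ ways. An extreme solution remains extreme in the subproblem containing it. Apply Corollary 3b to each non-empty subproblem and add the bounds. ∎

We do not claim that Corollary 3c is sharp. In particular, our results do not determine the order of the saving for fixed $k\ge3$ as $n$ grows. For $k=3$, Black, Blais and Harms [BB] give nearly tight bounds on the edge boundary of a convex set, without restricting the number of constraints. The exact value of $\kappa$ in Section 4 also remains undetermined. Finally, when $m$ is much smaller than $k$, the bounds of [CH] and [Zo] can be stronger than Theorem 3.

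## 7. Summary of Concepts with an Example

Consider the constraints (1) $x_1+x_2\le9$, (2) $x_1\ge0$ and (3) $x_2\ge0$. There are 55 feasible solutions. Eleven are ceiling points in both coordinate directions, namely the origin and the ten points on the line $x_1+x_2=9$.

The ceiling split of Theorem 1 with $z=(1,0)$ leaves two cells. The cell $X_1$ consists of the ten points on the line, and $X_2=\{(0,j):0\le j\le8\}$.

Each cell now receives its own direction. Splitting $X_1$ with $z=(1,-1)$ leaves $(0,9)$ and $(9,0)$. Splitting $X_2$ with $z=(0,1)$ leaves only the origin. The point $(0,8)$ is an end of $X_2$, but it is discarded because no original constraint blocks a step from it. The three surviving points are the extreme solutions.

In general, Theorem 2 supplies either a direction that discards many points or a small family of slices. Lemma 3a balances the points discarded against the $m$ cells that a split may create. For $k\ge n^{1+\gamma}$ and $2n\le m\le k^n$, Theorem 4 shows that no rule retaining all extreme solutions can improve the worst-case saving in the exponent by more than a factor depending on $\gamma$.
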